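# Exact Local Minimax Risk for Large-dimension Factor Models with Heterogeneous Serial Correlation, Attained by Fusion-Penalized Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an approximate factor model with $N$ units and $T$ periods, principal component analysis (PCA) estimates the factor space with squared error of order $1/N+1/T^2$. This paper determines how much of that error is unavoidable. We assume a fixed number of factors, bounded loadings whose empirical distribution is close to a law $\rho$, and weakly dependent errors whose unit-specific serial covariances obey a mean-square bound. As $N,T\to\infty$ at any relative rate, the local minimax risk is the minimum of a Sobolev energy weighted by $\rho$, up to $o(1/N+1/T^2)$. The lower bound requires the fixed regularity constant of the model to be large enough. The risk is attained by PCA with a quadratic fusion penalty and data-driven weights. This estimator has a closed form and uses two bounds on the errors, but no knowledge of $\rho$. It follows that PCA is not locally minimax when $N/T^2$ stays away from zero. The $1/T^2$ term drops out of the leading order when the loadings form separated clusters whose means span the loading space. The theory also covers weak factors of diverging strength.

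*Keywords:* Approximate factor model; Fusion penalty; Group pursuit; Minimax risk; Principal component analysis.

## 1. Introduction

Approximate factor models (Chamberlain and Rothschild, 1983) describe a large panel by a few common factors and weakly dependent errors. They are a basic tool in asset pricing and macroeconomic forecasting, and they are usually fitted by PCA (Connor and Korajczyk, 1986; Bai and Ng, 2002). With strong factors, the squared error of the estimated factor space has order $1/N+1/T^2$ (Bai, 2003; Bai and Ng, 2023). The second term is a bias caused by serial correlation and by heteroskedasticity over time. It is the reason for the condition $\sqrt N/T\to0$ in the inferential theory, and it matters in panels with many units and a short history.

Existing remedies need more information about the errors. Examples are a known or estimable covariance (Leeb and Romanov, 2021), a diagonal covariance (Zhang et al., 2022), valid external weights (Fan and Liao, 2022) and repeated measurements (Duchi et al., 2022). The last paper also observes that one measurement per unit does not identify the subspace under unrestricted noise. More recently, Bernstein et al. (2026) compute the error of PCA for fixed $T$ and serially independent errors, and Liu (2026) gives minimax rates for quantile factor models. We know of no result that identifies the best attainable risk when each unit has its own unknown serial covariance.

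Another line of work exploits homogeneity among the units (Bonhomme and Manresa, 2015; Ma and Huang, 2017). Yu et al. (2020) penalize differences of loadings along an observed network. He, Liu, Pan and Wang (2024), henceforth HLPW, penalize all pairwise differences and call the method Penalized PCA (PPCA). They choose the squared $\ell_2$ penalty because it has a closed-form solution, and they aim to remove the $1/T^2$ term when the loadings have latent groups. Their proposal raises two questions. What does the arrangement of the loadings contribute to the estimation of the factors? Is a quadratic fusion penalty the right way to use it?

We answer both, without assuming that groups exist. Let the loadings be bounded, with empirical distribution near $\rho$. Let $\sigma^2$ bound the error variance, and let $\gamma^2$ bound the cross-sectional mean square of the serial covariance between the factor space and its complement. Our contributions are as follows.

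Firstly, for strong factors we prove that the local minimax risk is

$$
\inf_h\left\{\frac{\sigma^2}{N}\int|h|^2d\rho+\frac{\gamma^2}{T^2}\int\|\nabla h\|_F^2\,d\rho\;:\;\int b\,h(b)^\top d\rho(b)=I_r\right\}+o\!\left(\frac1N+\frac1{T^2}\right).\tag{1.1}
$$

Here "local" means that the neighbourhood of $\rho$ is small and the remaining regularity constant is large, both being fixed as $N,T\to\infty$. The law $\rho$ may be discrete, continuous or singular.

Secondly, we show that PPCA attains (1.1) once its pairwise weights are learned from a pilot fit. The quadratic penalty is therefore exactly optimal for this class of errors. The leading eigenvalues of the penalized matrix also give an asymptotically valid bound on the estimation error.

Thirdly, (1.1) shows what group structure contributes. PCA corresponds to a linear $h$, which is never optimal when the second term matters. Separated clusters allow an $h$ whose gradient vanishes on the support of $\rho$. Equal weights cannot achieve this: with two or more factors they leave a $1/T^2$ error, which corrects a claim in HLPW.

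Several ingredients have earlier sources. In errors-in-variables regression, Wald (1940) and Neyman and Scott (1951) studied consistency through gaps in the latent distribution. Reiersøl (1950) obtained identification from non-normality, an idea extended by Blanchard et al. (2006). Our bias expansion resembles that of Chesher (1991). Balancing worst-case bias against variance follows Donoho (1994) and Armstrong and Kolesár (2021), and the Gaussian prior in our lower bound follows Pinsker (1980). The dual vector fields below generalize the Stein kernels that Courtade et al. (2019) construct by Hilbert space methods. Laplacian PCA with a data-based graph appears in Jiang et al. (2013), and our weights are a bi-stochastic kernel in the sense of Coifman and Hirn (2013).

Section 2 presents the model and the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

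We close with notation. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\preceq$ for the positive semidefinite order. For an array $G$ with $N$ rows, $\|G\|_N=N^{-1/2}\|G\|_F$. If $B$ has rows $b_i^\top$, then $h(B)$ has rows $h(b_i)^\top$. The columns of $\nabla h$ are the gradients of the coordinates of $h$. The 2-Wasserstein distance is $d_2$. The constant $C$ may change between lines.

## 2. Methodology

### 2.1. Preliminary

We observe the $T\times N$ matrix

$$
X=FB^\top+E,\qquad F^\top F=sI_r,\tag{2.1}
$$

with columns $x_i=Fb_i+e_i$. The number of factors $r$ is fixed and known. The matrices $F$ and $B$ are nonrandom, or conditioned upon. The known normalization $s$ measures factor strength, and $s=T$ is the usual strong factor model. Put

$$
U=F/\sqrt s,\qquad \Pi=I_T-UU^\top,\qquad \Sigma_i=\mathbb E(e_ie_i^\top),\qquad A_i=\Pi\Sigma_iU .
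$$

An estimator $\tilde F=\sqrt s\,\tilde U$, with $\tilde U^\top\tilde U=I_r$, has loss

$$
\ell(\tilde F)=\min_H s^{-1}\|\tilde F-FH\|_F^2=\|\Pi\tilde U\|_F^2 .
$$

The following calculation motivates the method and is made rigorous in Lemma A.3. A pilot estimate $\check b_i$ is close to $b_i+U^\top e_i/\sqrt s$. Suppose we estimate the factor space by the span of $\sum_ix_ih(\check b_i)^\top$, where $N^{-1}\sum_ib_ih(b_i)^\top=I_r$. The error is then approximately

$$
\frac1{N\sqrt s}\sum_i\Pi e_i\,h(b_i)^\top+\frac1{Ns}\sum_iA_i\nabla h(b_i).
$$

The variance depends on the size of $h$, and the bias depends on its gradient. A good $h$ should therefore vary little between units with nearby loadings, which is what a fusion penalty enforces.

### 2.2. PPCA with data-driven weights

Let $\varphi$ be the $N(0,\varepsilon^2I_r)$ density.

**Step 1.** Let $\check U$ contain the leading $r$ eigenvectors of $XX^\top$. Set $\check B=X^\top\check U/\sqrt s$, with rows $\check b_i^\top$.

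**Step 2.** Compute

$$
w_{ij}=\int_{\mathbb R^r}\frac{\varphi(z-\check b_i)\,\varphi(z-\check b_j)}{\sum_{k=1}^N\varphi(z-\check b_k)}\,dz .\tag{2.2}
$$

The matrix $W=(w_{ij})$ is symmetric and nonnegative, and its rows sum to one. Put $L=\varepsilon^{-2}(I_N-W)$ and $D=I_N+\lambda L$.

**Step 3.** Subject to $F^\top F=sI_r$, minimize

$$
\frac1{Ns}\|X-FB^\top\|_F^2+\frac{\lambda}{N\varepsilon^2}\sum_{i<j}w_{ij}|b_i-b_j|^2 .\tag{2.3}
$$

The penalty equals $\lambda\operatorname{Tr}(B^\top LB)/N$. For given $F$ the minimizer is $B=D^{-1}X^\top F/s$. Substituting it shows that the solution $\hat F$ is $\sqrt s$ times the leading $r$ eigenvectors of

$$
S=XD^{-1}X^\top/(Ns).
$$

We denote the corresponding eigenvalues by $\hat\mu_1\ge\dots\ge\hat\mu_r$. As $\varepsilon\to\infty$ with $\lambda/\varepsilon^2$ fixed, $w_{ij}\to1/N$ and (2.3) becomes the criterion of HLPW.

### 2.3. Selection of tuning parameters

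Let $\sigma,\gamma>0$ be the fixed bounds in Assumption 2 below. Define

$$
v=\frac{\sigma^2T}{Ns},\qquad \beta=\frac{\gamma^2}{s^2},\qquad a=v+\beta,\qquad \omega^2=\frac1s+\frac1T+\frac T{Ns},
$$

and take

$$
\varepsilon=1/\log(1/\omega),\qquad \lambda=\min\{\beta/v,\ 1/\varepsilon\}.\tag{2.4}
$$

For strong factors, $v=\sigma^2/N$, $\beta=\gamma^2/T^2$ and $\beta/v=\gamma^2N/(\sigma^2T^2)$. No number of groups is required.

## 3. Theoretical analysis

### 3.1. Assumptions

Unless stated otherwise, $N,T,s\to\infty$, $T/(Ns)\to0$ and $\beta/a\to\theta\in[0,1]$. For strong factors, $\theta=0$ means $N\ll T^2$ and $\theta=1$ means $N\gg T^2$. Fix a compactly supported probability measure $\rho$ on $\mathbb R^r$ such that $\Sigma_B=\int bb^\top d\rho$ is invertible.

**Assumption 1.** $\max_i|b_i|\le M$, and the empirical distribution $\rho_N$ of the loadings satisfies $d_2(\rho_N,\rho)\le\delta$.

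**Assumption 2.** $\mathbb EE=0$, and

$$
T^{-1}\mathbb E(E^\top E)\preceq\sigma^2I_N,\qquad N^{-1}\sum_iA_iA_i^\top\preceq\gamma^2I_T .
$$

**Assumption 3.** With $\mathbf e=\operatorname{vec}(E)$, we have $\|\operatorname{Cov}(\mathbf e)\|\le M$, $\operatorname{Var}(\mathbf e^\top Q\mathbf e)\le M\|Q\|_F^2$ for every matrix $Q$, and $\mathbb E\|E\|\le M\sqrt{N+T}$.

Write $\mathcal P(\delta,M)$ for the class of models (2.1) satisfying Assumptions 1–3.

Since $\|A_i\|\le\min_{c\in\mathbb R}\|\Sigma_i-cI_T\|$, the last condition in Assumption 2 holds if the $\Sigma_i$ are within root-mean-square distance $\gamma$ of spherical matrices. The covariances may depend on the loadings, and cross-sectional dependence is allowed.

For suitable constants, the class contains the errors of HLPW. These have the form $P_1\mathcal EP_2$, where $P_1,P_2$ are bounded and $\mathcal E$ has independent centred entries with bounded fourth moments. The bound on $\mathbb E\|E\|$ then follows from Latała (2005).

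### 3.2. The minimax risk

Define

$$
R_\theta=\inf\left\{\int\big[(1-\theta)|h|^2+\theta\|\nabla h\|_F^2\big]d\rho\;:\;h\in C_c^\infty(\mathbb R^r;\mathbb R^r),\ \int b\,h^\top d\rho=I_r\right\}.\tag{3.1}
$$

As an infimum of affine functions of $\theta$, this is concave and upper semicontinuous, hence continuous on $[0,1]$. Thus $aR_\theta$ agrees with (1.1) when $s=T$.

**Theorem 3.1.** *For every $\eta>0$ there is $\delta_0>0$ such that the following hold for each fixed $\delta\in(0,\delta_0]$.*

*(i) For every fixed $M$, the estimator defined by (2.2)–(2.4) satisfies*

$$
\sup_{\mathcal P(\delta,M)}\mathbb P\big\{\ell(\hat F)>(R_\theta+\eta)a\big\}\to0 .
$$

*(ii) For every sufficiently large fixed $M$,*

$$
\inf_{\tilde F}\ \sup_{\mathcal P(\delta,M)}\mathbb P\big\{\ell(\tilde F)\ge(R_\theta-\eta)a\big\}\to1 .
$$

*The infimum is over all estimators, including those that know $\rho$. Part (ii) remains true for errors that are independent across units.*

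The lower bound comes from tilting the factor space while changing each $\Sigma_i$ according to the loading $b_i$. Tilting adds a drift to the distribution of the data, and the covariance change adds a divergence term. The part of the drift that is a divergence cancels exactly. The remainder is a Gaussian regression, whose Bayes risk is the dual of (3.1).

The upper bound comes with a quantity that can be computed from the data.

**Theorem 3.2.** *Let $\hat R=(\beta/\lambda)\sum_{l=1}^r\hat\mu_l^{-1}$. Uniformly over models satisfying Assumptions 2–3, $\max_i|b_i|\le M$ and $B^\top B/N\succeq I_r/M$,*

$$
\ell(\hat F)\le(1+o_p(1))\,\hat R .
$$

*Moreover, for each $\eta>0$ and all small enough $\delta$, $\hat R\le(R_\theta+\eta)a$ with probability tending to one, uniformly over $\mathcal P(\delta,M)$.*

Hence the subspaces within squared distance $(1+\eta)\hat R$ of $\hat F$ form a confidence set whose coverage tends to one. No condition on $\sqrt N/T$ is needed.

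### 3.3. Comparison with PCA and the role of groups

Let $\check F=\sqrt s\,\check U$ be the PCA estimator, and put

$$
R_\theta^{\rm PCA}=(1-\theta)\operatorname{Tr}\Sigma_B^{-1}+\theta\operatorname{Tr}\Sigma_B^{-2}.
$$

**Proposition 3.3.** *Under Assumptions 1–3 with $d_2(\rho_N,\rho)\to0$, we have $\ell(\check F)\le(R_\theta^{\rm PCA}+o_p(1))a$. For large $M$, equality holds in a model with i.i.d. Gaussian error vectors. If $\theta>0$, then $R_\theta<R_\theta^{\rm PCA}$.*

The proof shows that $R_\theta=R_\theta^{\rm PCA}$ would force $\rho$ to be a centred Gaussian law, which boundedness excludes. The next result describes when the gap is large.

**Proposition 3.4.** *(a) Always $R_\theta\ge(1-\theta)\operatorname{Tr}\Sigma_B^{-1}$. Equality holds if $\theta=0$ or if $\rho$ has finite support.*

*(b) Let $\rho=\sum_{k=1}^K\pi_k\rho_k$, where the $\rho_k$ have disjoint compact supports and means $m_k$. Put $\Sigma_G=\sum_k\pi_km_km_k^\top$. If $\Sigma_G$ is invertible, then*

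$$
R_\theta\le(1-\theta)\operatorname{Tr}\Sigma_G^{-1},\qquad\text{and in particular }R_1=0 .
$$

*(c) In the setting of (b), suppose that $\operatorname{Var}_{\rho_k}(\phi)\le C_P\int|\nabla\phi|^2d\rho_k$ for all $k$ and all smooth $\phi$. Then*

$$
R_1\ge\frac{r-\operatorname{rank}\Sigma_G}{C_P\|\Sigma_B\|}.
$$

For exact groups and $\theta<1$, part (a) shows that $\hat F$ attains $v\operatorname{Tr}\Sigma_B^{-1}$. This is the worst-case risk of least squares with all loadings known. Part (b) shows that loadings need not be equal within groups. For clusters satisfying the Poincaré inequality in (c), the $1/T^2$ term leaves the leading order if and only if the cluster means span $\mathbb R^r$.

Finally, the equal weights of HLPW cannot replace (2.2). Let $\hat F_\lambda^{\rm eq}$ denote their estimator, which uses $D=I_N+\lambda(I_N-\mathbf 1\mathbf 1^\top/N)$.

**Proposition 3.5.** *Let $r\ge2$, $s=T$ and $\max_i|b_i|\le M$. Let the $e_i$ be i.i.d. $N(0,\Sigma)$ with $\|\Sigma\|\le M$, and let the smallest singular value of $\Pi\Sigma U$ be bounded away from zero. If $N/T^2\to\infty$, with $T$ fixed or diverging, then for some $c_0>0$*

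$$
\mathbb P\Big\{\inf_{\lambda\ge0}\ell(\hat F_\lambda^{\rm eq})\ge c_0T^{-2}\Big\}\to1 .
$$

This applies under the assumptions of HLPW. Take $U$ uniformly distributed and $\Sigma$ diagonal, with entries alternating between 1 and 3. Then $U^\top\Sigma\Pi\Sigma U\to I_r$ in probability as $T\to\infty$, while their Theorem 3.1 with $\lambda=N$ would give $O_p(1/N)$.

The first bound of that theorem and the accompanying fixed-$T$ consistency claim therefore do not hold as stated for $r\ge2$. The reason is that $B^\top D^{-1}B/N$ becomes nearly singular for large $\lambda$. Yu et al. (2020) exclude this by assumption.

## 4. Conclusions and discussions

Under a mean-square bound on heterogeneous serial covariances, the local minimax risk for the factor space is a Sobolev energy of the loading distribution. Quadratic fusion with data-driven weights attains it. Applying the results to $X^\top$ gives the corresponding theory for the loading space, provided the factor scores are bounded and the transposed assumptions hold.

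Three limitations remain. Firstly, the least favourable errors for $\theta>0$ are non-Gaussian and have covariances that depend on the loadings. Narrower classes, such as errors with a common covariance, may have a smaller minimax risk. Secondly, when $\theta=1$ and $R_1=0$, Theorem 3.1 gives a loss of $o_p(a)$ but not its exact order. Thirdly, $\sigma$ and $\gamma$ are inputs to the method, and we have not studied finite-sample performance.

## Appendix A. Proofs of the upper bounds

In this appendix we impose the hypotheses of the first part of Theorem 3.2. For small $\delta$, Assumption 1 implies them after enlarging $M$. All stochastic orders are uniform over these models.

We write $O_p^*(x)$ for $O_p(\varepsilon^{-k}x)$ with some fixed $k$. By (2.4), $\varepsilon^{-k}\omega\to0$ for every $k$. We also use $a\le C\omega^2$ and $1/s\le C\sqrt a$.

### A.1. Two deterministic lemmas

For $g\in\mathbb R^N$, define

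$$
\bar g(z)=\frac{\sum_j\varphi(z-\check b_j)g_j}{\sum_j\varphi(z-\check b_j)},\qquad H_g=\varphi*\bar g .
$$

Then $\|\bar g\|_\infty\le\max_j|g_j|$ and $H_g(\check b_i)=(Wg)_i$.

**Lemma A.1.** *With $\zeta\sim N(0,I_r)$,*

$$
\sum_i|\nabla H_g(\check b_i)|^2\le g^\top Lg=\varepsilon^{-2}\min_f\sum_i\mathbb E_\zeta\{g_i-f(\check b_i+\varepsilon\zeta)\}^2 .
$$

*Proof.* The last sum equals $\int\sum_i\varphi(z-\check b_i)\{g_i-f(z)\}^2dz$. It is minimized pointwise by $f=\bar g$, with value $g^\top g-g^\top Wg$. Differentiating the Gaussian kernel gives

$$
\nabla H_g(\check b_i)=\varepsilon^{-1}\mathbb E_\zeta\big[\zeta\{\bar g(\check b_i+\varepsilon\zeta)-g_i\}\big].
$$

Bessel's inequality for the coordinates of $\zeta$ completes the proof. ∎

In particular $0\prec D^{-1}\preceq I_N$.

**Lemma A.2.** *Let $S\succeq0$ have leading $r$ eigenvectors $\hat U$, and put $\ell=\|\Pi\hat U\|_F^2$. Let $J=U^\top SU$ be invertible, and put $\Gamma=\Pi SU$, $\Xi=\Pi S\Pi$ and $\kappa=\|J^{-1}\|\|\Xi\|$. Then*

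$$
(1-\kappa)\sqrt\ell\le\|\Gamma J^{-1}\|_F,\qquad \sqrt{(1-\ell)_+}\,\|\Gamma J^{-1}\|_F\le(1+\kappa)\sqrt\ell .
$$

*Proof.* Write $S\hat U=\hat U\hat\Lambda$, $O=U^\top\hat U$ and $\Delta=\Pi\hat U$. Then $O\hat\Lambda=JO+\Gamma^\top\Delta$ and $\Delta\hat\Lambda=\Gamma O+\Xi\Delta$. Together these give

$$
\Delta=\Gamma J^{-1}O+(\Xi-\Gamma J^{-1}\Gamma^\top)\Delta\hat\Lambda^{-1}.
$$

The Schur complement in parentheses lies between $0$ and $\Xi$. The Courant–Fischer theorem gives $\|\hat\Lambda^{-1}\|\le\|J^{-1}\|$. Hence $\|\Delta-\Gamma J^{-1}O\|_F\le\kappa\sqrt\ell$. Both claims follow from $O^\top O=I_r-\Delta^\top\Delta$. ∎

### A.2. A uniform expansion

Let $z_i=U^\top e_i$ and $Y=X^\top U/\sqrt s$. The rows of $Y$ are $y_i=b_i+z_i/\sqrt s$, and Assumption 3 gives $\mathbb E|z_i|^4\le C$.

For an array $G$ with $N$ rows, put $\mathcal T(G)=\Pi EG/(N\sqrt s)$. Since $\|E\|/\sqrt{Ns}=O_p(\omega)$, we have, simultaneously for all $G$,

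$$
\|\mathcal T(G)\|_F\le O_p(\omega)\|G\|_N .\tag{A.1}
$$

For a smooth scalar function $\psi$, define

$$
Z_1(\psi)=\mathcal T(\psi(B)),\qquad Z_2(\psi)=\frac1{Ns}\sum_iA_i\nabla\psi(b_i),\qquad Z_3(\psi)=\frac1{Ns}\sum_i(\Pi e_iz_i^\top-A_i)\nabla\psi(b_i).
$$

Their sum $Z(\psi)$ is $\mathcal T$ applied to the vector with entries $\psi(b_i)+\nabla\psi(b_i)^\top z_i/\sqrt s$. Introduce the nonrandom bilinear form

$$
q(\psi,\psi')=\mathbb E\langle Z_1(\psi),Z_1(\psi')\rangle+\langle Z_2(\psi),Z_2(\psi')\rangle .
$$

For every unit vector $u\in\mathbb R^T$, Cauchy–Schwarz and Assumption 2 give

$$
u^\top Z_2(\psi)\le s^{-1}\Big(N^{-1}\sum_i|A_i^\top u|^2\Big)^{1/2}\|\nabla\psi(B)\|_N\le\sqrt\beta\,\|\nabla\psi(B)\|_N .
$$

Combining this with the bound on $\mathbb E(E^\top E)$ yields

$$
q(\psi,\psi)\le v\|\psi(B)\|_N^2+\beta\|\nabla\psi(B)\|_N^2 .\tag{A.2}
$$

Let $|\psi|_*=\max_{|b|\le M}(|\psi(b)|+|\nabla\psi(b)|)$. When $|\psi|_*,|\psi'|_*\le1$, Assumption 3 gives three bounds.

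- The product $\langle Z_1(\psi),Z_1(\psi')\rangle$ is a quadratic form in $\mathbf e$ with $\|Q\|_F\le\sqrt T/(Ns)$. Its standard deviation is at most $Cv/\sqrt T$.
- The product $\langle Z_1(\psi),Z_2(\psi')\rangle$ is linear in $\mathbf e$. Its second moment is at most $M\beta/(Ns)=Cv\beta/T$.
- Each coordinate of $Z_3(\psi)$ is a centred block-diagonal quadratic form with $\|Q\|_F^2\le1/(Ns^2)$. Hence $\mathbb E|Z_3(\psi)|^2\le Cv/s$.

Therefore, for all $\psi$ and $\psi'$,

$$
\mathbb E\big|\langle Z(\psi),Z(\psi')\rangle-q(\psi,\psi')\big|\le C\omega a\,|\psi|_*|\psi'|_* .\tag{A.3}
$$

We next control the pilot. For $S_0=XX^\top/(Ns)$,

$$
U^\top S_0U=B^\top B/N+O_p(\omega),\qquad \Pi S_0U=\mathcal T(Y),\qquad \|\Pi S_0\Pi\|=O_p(\omega^2).\tag{A.4}
$$

The columns of $\mathcal T(Y)$ are the values of $Z$ at the coordinate functions. Thus (A.2), (A.3) and Lemma A.2 give $\|\Pi\check U\|_F^2=O_p(a)$.

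Rotating $\check U$ does not change $W$, because $\varphi$ is radial. We may therefore assume that $U^\top\check U$ is symmetric and positive semidefinite, so that $\|U^\top\check U-I_r\|=O_p(a)$. From

$$
\check B-Y=Y(U^\top\check U-I_r)+E^\top\Pi\check U/\sqrt s
$$

we obtain

$$
\|\check B-Y\|_N=O_p(\omega\sqrt a),\qquad \|\check B-B\|_N=O_p(\omega).\tag{A.5}
$$

Let $\mathcal H$ be the class of functions $h(y)=u^\top y+(\varphi*f)(y)$ with $|u|\le1$ and $\|f\|_\infty\le1$.

**Lemma A.3.** *Simultaneously for all $h\in\mathcal H$,*

$$
|\mathcal T(h(\check B))|^2\le v\|h(\check B)\|_N^2+\beta\|\nabla h(\check B)\|_N^2+O_p^*(\omega a).
$$

*Proof.* The first and second derivatives of $h\in\mathcal H$ are bounded by $C\varepsilon^{-2}$. Hence

$$
\big|h(\check b_i)-h(b_i)-\nabla h(b_i)^\top z_i/\sqrt s\big|\le C\varepsilon^{-2}\big(|\check b_i-y_i|+|z_i|^2/s\big).
$$

The right side has $\|\cdot\|_N$-norm $O_p^*(\sqrt a)$. By (A.1), $\mathcal T(h(\check B))=Z(h)+O_p^*(\omega\sqrt a)$, uniformly in $h$.

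Let $\{\psi_\xi\}$ consist of the $r$ coordinate functions and the translates $\varphi(\cdot-\xi)$. Let $\nu$ be counting measure on the former and Lebesgue measure on the latter. Every $h\in\mathcal H$ has the form $\int\psi_\xi f(\xi)\,d\nu$ with $|f|\le1$, and $\int|\psi_\xi|_*\,d\nu\le C\varepsilon^{-r-1}$. By bilinearity and (A.3),

$$
\sup_{h\in\mathcal H}\big||Z(h)|^2-q(h,h)\big|\le\iint\big|\langle Z(\psi_\xi),Z(\psi_{\xi'})\rangle-q(\psi_\xi,\psi_{\xi'})\big|\,d\nu\,d\nu=O_p^*(\omega a).
$$

Now apply (A.2), which also shows that $Z(h)=O_p^*(\sqrt a)$. Finally, by (A.5) and the derivative bounds, replacing $B$ by $\check B$ in (A.2) changes its right side by $O_p^*(\omega a)$. ∎

### A.3. Proof of Theorem 3.2 and Theorem 3.1(i)

For $S=XD^{-1}X^\top/(Ns)$, the matrices of Lemma A.2 satisfy

$$
J=Y^\top D^{-1}Y/N,\qquad \Gamma=\mathcal T(D^{-1}Y),\qquad \|\Xi\|=O_p(\omega^2).
$$

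Put $\check J=\check B^\top D^{-1}\check B/N$. By (A.5), $\check J=J+O_p(\omega)$. Note also that

$$
\beta/\lambda=\max\{v,\varepsilon\beta\}\in[\varepsilon a/2,\ a].\tag{A.6}
$$

*Step 1: $J$ is not too singular.* Let $c$ be a unit vector and $g=\check Bc$. Lemma A.1 with $f(y)=c^\top y$ gives $g^\top Lg\le N$. Since $(g^\top g)^2\le(g^\top D^{-1}g)(g^\top Dg)$,

$$
c^\top\check Jc\ge\frac{\|g\|_N^4}{\|g\|_N^2+\lambda}.
$$

As $\lambda\le1/\varepsilon$, we have $\|J^{-1}\|\le C/\varepsilon$ with probability tending to one.

By (A.1), $\|S-UJU^\top\|=O_p(\omega)$. Weyl's inequality now shows that $\sum_l\hat\mu_l^{-1}$, $\operatorname{Tr}J^{-1}$ and $\operatorname{Tr}\check J^{-1}$ agree up to factors $1+o_p(1)$.

*Step 2: the penalty produces a smooth function.* Let $\tilde b_i$ be the projection of $\check b_i$ onto the ball of radius $M+1$. Then

$$
|\tilde b_i-\check b_i|\le(|\check b_i-b_i|-1)_+\le|\check b_i-y_i|+|z_i|^2/s .
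$$

Hence $\tilde B$ is within $O_p(\sqrt a)$ of both $\check B$ and $Y$ in $\|\cdot\|_N$.

For a unit vector $c$, now let $g=D^{-1}\tilde Bc$ and $\alpha=\varepsilon^2/(\varepsilon^2+\lambda)$. The equation $Dg=\tilde Bc$ reads

$$
g=\alpha\tilde Bc+(1-\alpha)Wg .
$$

Since $W$ is stochastic, $\max_i|g_i|\le M+1$. Define

$$
h(y)=\alpha c^\top y+(1-\alpha)H_g(y).
$$

Then $h/(M+1)\in\mathcal H$ and $h(\check B)=g+\alpha(\check B-\tilde B)c$. Thus $h(\check B)$ is within $O_p(\sqrt a)$ of both $g$ and $D^{-1}Yc$. By convexity and Lemma A.1,

$$
\|\nabla h(\check B)\|_N^2\le\alpha+g^\top Lg/N .
$$

*Step 3: the error bound.* Apply Lemma A.3 and (A.1), and use $v\le\beta/\lambda$ and $\lambda\alpha\le\varepsilon^2$. Uniformly in $c$,

$$
|\Gamma c|^2\le\frac\beta\lambda\Big(\frac{g^\top Dg}N+\varepsilon^2\Big)+O_p^*(\omega a)=\frac\beta\lambda\big(c^\top Jc+\varepsilon^2\big)+O_p^*(\omega a).
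$$

By (A.6), the remainder is $o_p(\varepsilon^2\beta/\lambda)$. With Step 1, this gives $\Gamma^\top\Gamma\preceq(1+o_p(1))(\beta/\lambda)J$. Lemma A.2 then yields

$$
\ell(\hat F)\le(1+o_p(1))(\beta/\lambda)\operatorname{Tr}J^{-1}=(1+o_p(1))\hat R .
$$

*Step 4: the size of $\hat R$.* Fix $h_0$ feasible in (3.1), with value at most $R_\theta+\eta/2$. Put $G=h_0(\check B)$ and $K=\check B^\top G/N$.

Projecting $D^{1/2}G$ onto the columns of $D^{-1/2}\check B$ gives $K^\top\check J^{-1}K\preceq G^\top DG/N$. Lemma A.1, applied with $f$ equal to each coordinate of $h_0$, gives

$$
\operatorname{Tr}(G^\top LG)/N\le\|\nabla h_0(\check B)\|_N^2+O(\varepsilon).
$$

Consequently, when $K$ is invertible,

$$
\frac\beta\lambda\operatorname{Tr}\check J^{-1}\le\|K^{-1}\|^2\Big\{(v+\varepsilon\beta)\|h_0(\check B)\|_N^2+\beta\|\nabla h_0(\check B)\|_N^2+O(\varepsilon\beta)\Big\}.
$$

The functions $bh_0^\top$, $|h_0|^2$ and $\|\nabla h_0\|_F^2$ are Lipschitz, with constants depending only on $h_0$. By (A.5), the empirical distribution of the $\check b_i$ is within $\delta+o_p(1)$ of $\rho$. Thus $K=I_r+O(\delta)+o_p(1)$ and

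$$
\hat R/a\le R_\theta+\eta/2+C(h_0)\delta+o_p(1).
$$

Choosing $\delta$ small, independently of $M$, proves Theorem 3.2. Applying that theorem with $\eta/2$ proves Theorem 3.1(i). ∎

## Appendix B. Proof of the lower bound

### B.1. The dual problem

**Lemma B.1.** *For every $\kappa>0$ there exist a compactly supported law $\rho'$, an $r\times r$ matrix $\Psi$, and functions $h$ and $V$ with values in $\mathbb R^r$ and $\mathbb R^{r\times r}$, bounded on the support of $\rho'$, such that*

$$
d_2(\rho',\rho)\le\kappa,\qquad \|\Psi\|_F^2\ge R_\theta-\kappa,\qquad \int(hh^\top+VV^\top)\,d\rho'\preceq I_r,
$$

*and, for every smooth scalar function $\phi$,*

$$
\int\big\{\Psi b-\sqrt{1-\theta}\,h(b)\big\}\phi(b)\,d\rho'=\sqrt\theta\int V(b)\nabla\phi(b)\,d\rho' .\tag{B.1}
$$

*If $\theta=0$, one may take $h(b)=\Psi b$ and $V=0$.*

*Proof.* For $\theta=0$, take $\rho'=\rho$ and $\Psi=\Sigma_B^{-1/2}$. Then $\|\Psi\|_F^2=\operatorname{Tr}\Sigma_B^{-1}\ge R_0$.

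Now let $\theta>0$. Put

$$
\|\phi\|_\theta^2=\int\{(1-\theta)\phi^2+\theta|\nabla\phi|^2\}\,d\rho,\qquad \mathsf m(\phi)=\int b\,\phi\,d\rho .
$$

The map $\mathsf m$ is onto $\mathbb R^r$. The quotient seminorm $c\mapsto\inf\{\|\phi\|_\theta:\mathsf m(\phi)=c\}$ satisfies the parallelogram law, so it equals $|\Psi c|$ for some matrix $\Psi$. Problem (3.1) separates over the coordinates of its argument. Hence $R_\theta=\|\Psi\|_F^2$.

The map $(\sqrt{1-\theta}\,\phi,\sqrt\theta\,\nabla\phi)\mapsto\Psi\mathsf m(\phi)$ is a well-defined contraction from a subspace of $L^2(\rho;\mathbb R^{1+r})$ to $\mathbb R^r$. Extend it by continuity, and by zero on the orthogonal complement. The Riesz theorem gives $h_0,V_0\in L^2(\rho)$ that satisfy (B.1) for $\rho$, with $\int(h_0h_0^\top+V_0V_0^\top)\,d\rho\preceq I_r$.

It remains to make these functions bounded. Let $\rho$ be supported in the ball of radius $\varrho_0$, and let $p\in(0,1)$ be small. Generate $(b^0,h^0,V^0,\varrho)$ as follows.

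- With probability $1-p$, draw $b^0\sim\rho$ and set $h^0=h_0(b^0)$, $V^0=V_0(b^0)$ and $\varrho=p$.
- With probability $p$, set $b^0=0$, $h^0=0$, $V^0=0$ and $\varrho=\varrho_0+1$.

Then draw $\xi$ uniformly from the ball of radius $\varrho$. Put $b=b^0+\xi$ and $\tau=(\varrho^2-|\xi|^2)/2$, and let $\rho'$ be the law of $b$.

Integration by parts on the ball gives $\mathbb E[\xi\phi(b)]=\mathbb E[\tau\nabla\phi(b)]$. Applying the identity for $\rho$ to $\phi(\cdot+\xi)$, we obtain (B.1) with

$$
h(b)=\mathbb E[h^0\mid b],\qquad V(b)=\mathbb E[V^0+\theta^{-1/2}\tau\Psi\mid b].
$$

The density of $\rho'$ is bounded below on its support. The numerators of these conditional expectations are bounded, because $h_0,V_0\in L^1(\rho)$ and $\xi$ has a bounded density. Thus $h$ and $V$ are bounded.

Since $\mathbb E\tau^2=O(p)$, Jensen's inequality gives $\int(hh^\top+VV^\top)\,d\rho'\preceq(1+O(\sqrt p))I_r$. Also $d_2(\rho',\rho)=O(\sqrt p)$. Multiply $(\Psi,h,V)$ by a common factor $1-O(\sqrt p)$ and take $p$ small. ∎

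### B.2. Proof of Theorem 3.1(ii)

Fix a small $\kappa<\delta$ and take the objects of Lemma B.1. Put

$$
n=T-r,\qquad \sigma_0^2=\frac{\sigma^2}{1+\kappa},\qquad \bar h=\sqrt{1-\theta}\,h,\qquad \Omega=\int VV^\top d\rho'+\kappa I_r .
$$

*Step 1: the prior.* Let $\Theta\in\mathbb R^{n\times r}$ have i.i.d. $N(0,(n\Omega)^{-1})$ rows, so that $\Theta^\top\Theta\to\Omega^{-1}$ in probability. Independently, draw $b_1,\dots,b_N$ i.i.d. from $\rho'$. Set

$$
P=\sqrt{as}\,\Theta,\qquad K=\sqrt a\,\Theta\Psi .
$$

We need three auxiliary functions.

- Let $k$ be the density of $r$ independent centred logistic variables with scale $m$. Then $|\nabla k|\le\sqrt r\,k/m$.
- Let $\phi_0$ be the $N(0,\sigma_0^2I_n)$ density.
- With $\Pi_\Theta$ the projector onto the columns of $\Theta$, let $\chi(w)=c_1\Pi_\Theta w\,\mathbf 1\{|\Pi_\Theta w|\le1\}$. The constant $c_1=c_1(r,\sigma_0)$ is chosen so that $\int w\chi(w)^\top\phi_0(w)\,dw=\Pi_\Theta$.

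Given $\Theta$ and the $b_i$, generate independent columns $x_i=(\sqrt s\,b_i+z_i,\ w_i)\in\mathbb R^r\times\mathbb R^n$. The pair $(z_i,w_i)$ has density $p(\cdot,\cdot\mid b_i)$, where

$$
p(z,w\mid b)=k(z)\,\phi_0(w-P\bar h(b))+\phi_0(w)\,\chi(w)^\top P\,d(z,b),\tag{B.2}
$$

$$
d(z,b)=\{\Psi b-\bar h(b)\}k(z)+\sqrt{\theta s}\,V(b)\nabla k(z).
$$

On the event $\|\Theta\|^2>2/\kappa$, whose probability tends to zero, we omit the second term of (B.2).

We check that (B.2) is a density. Its second term integrates to zero because $\chi$ is odd. If $\theta=0$, that term vanishes identically.

If $\theta>0$, then $s^2a\to\gamma^2/\theta$, so $\|P\|=O(s^{-1/2})$. It follows that

$$
|\chi(w)^\top Pd(z,b)|\le C(s^{-1/2}+m^{-1})\,k(z),
$$

with $C$ independent of $m$. Moreover $\phi_0(w-P\bar h(b))/\phi_0(w)\to1$ uniformly on the support of $\chi$. Fix $m$ large. Then the second term of (B.2) is eventually at most half of the first in absolute value.

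*Step 2: these models belong to the class.* Work on the event $\|\Theta\|^2\le2/\kappa$. Using $\int\nabla k\,dz=0$ and $\int\nabla k(z)z^\top dz=-I_r$, we find

$$
\mathbb E[z\mid b]=0,\qquad \mathbb E[w\mid b]=P\Psi b=\sqrt s\,Kb,\qquad \mathbb E[wz^\top\mid b]=-s\sqrt{\theta a}\,\Theta V(b).\tag{B.3}
$$

Hence (2.1) holds with

$$
F=\sqrt s\begin{pmatrix}I_r\\K\end{pmatrix}(I_r+K^\top K)^{-1/2},
$$

loadings $(I_r+K^\top K)^{1/2}b_i$, and centred errors $e_i=(z_i,\ w_i-P\Psi b_i)$. Since $\|K\|=O(\sqrt a)$, the loadings are bounded and their empirical distribution converges to $\rho'$. Thus Assumption 1 holds with probability tending to one.

Under (B.2), the vector $(I_n-\Pi_\Theta)w_i$ has independent $N(0,\sigma_0^2)$ coordinates in an orthonormal basis of its range. It is independent of the other $2r$ coordinates of $e_i$. Those coordinates have bounded fourth moments. Indeed, $p$ is at most $3/2$ times its first term, and $P\{\bar h(b)-\Psi b\}$ is zero or $O(s^{-1/2})$.

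After a common rotation of the columns, $\operatorname{vec}(E)$ therefore splits into independent centred blocks of size at most $2r$ with bounded fourth moments. This gives the first two bounds of Assumption 3. The rotated $E$ consists of an i.i.d. Gaussian matrix and $2r$ further rows of expected squared norm $O(N)$. This gives the third bound. The constant $M$ does not depend on $N$ or $T$.

The matrix $\mathbb E(E^\top E)$ is diagonal, with entries at most $T\sigma_0^2+C\le T\sigma^2$.

Next, $U$ is within $O(\sqrt a)$ of $(I_r,0)^\top$ and $\|\Sigma_i\|\le C$. By (B.3),

$$
A_i=\begin{pmatrix}0\\-s\sqrt{\theta a}\,\Theta V(b_i)\end{pmatrix}+O(\sqrt a).
$$

The number $s^2\theta a$ is zero or tends to $\gamma^2$. Therefore

$$
\Big\|\frac1N\sum_iA_iA_i^\top\Big\|\le\gamma^2\Big\|\Omega^{-1/2}\Big(\int VV^\top d\rho'\Big)\Omega^{-1/2}\Big\|+o_p(1)\le\frac{\gamma^2}{1+\kappa}+o_p(1).
$$

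So the conditional model given $(\Theta,b_1,\dots,b_N)$ lies in $\mathcal P(\delta,M)$ with prior probability tending to one.

*Step 3: exact cancellation.* Fix $u\in\mathbb R^r$ and apply (B.1) to $\phi(b)=k(u-\sqrt s\,b)$. This gives

$$
\int d(u-\sqrt s\,b,\ b)\,d\rho'(b)=0 .
$$

The second term of (B.2) thus disappears when $b$ is integrated out. Consequently $(\Theta,X)$ has exactly the same law as in the model

$$
x_i=\big(\sqrt s\,b_i'+z_i',\ \ P\bar h(b_i')+\sigma_0\zeta_i\big),\tag{B.4}
$$

where $b_i'\sim\rho'$, $z_i'\sim k$ and $\zeta_i\sim N(0,I_n)$ are independent of each other and of $\Theta$.

*Step 4: the Bayes risk.* In (B.4), reveal all $(b_i',z_i')$, which can only help the estimator. What remains is a Gaussian regression. The posterior rows of $\Theta$ are independent Gaussian vectors with precision $n\Omega_N$, where

$$
\Omega_N=\Omega+(1+\kappa)\,\frac Tn\,\frac{(1-\theta)a}v\cdot\frac1N\sum_ih(b_i')h(b_i')^\top .
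$$

The ratio $(1-\theta)a/v$ tends to one if $\theta<1$ and equals zero if $\theta=1$. By Lemma B.1, $\kappa I_r\preceq\Omega_N\preceq(1+3\kappa)I_r$ with probability tending to one.

Anderson's (1955) inequality states that, under a Gaussian law, the translate of a symmetric convex set with the largest probability is the one centred at the mean. Hence, for any estimator $\tilde K$, the posterior probability of $\{\|\tilde K-K\|_F^2\le xa\}$ is at most

$$
\mathbb P\Big\{\frac1n\sum_{j=1}^n|\Psi^\top\Omega_N^{-1/2}\xi_j|^2\le x\Big\},
$$

where the $\xi_j$ are i.i.d. $N(0,I_r)$. This average has mean at least $\|\Psi\|_F^2/(1+3\kappa)$ and variance $O(1/n)$. Therefore, uniformly over estimators,

$$
\mathbb P\{\|\tilde K-K\|_F^2\le xa\}\to0\qquad\text{for every fixed }x<\frac{R_\theta-\kappa}{1+3\kappa}.\tag{B.5}
$$

*Step 5: return to the factor space.* Split $\tilde U$ into its first $r$ rows $\tilde U_1$ and the remaining rows $\tilde U_2$. Set $\tilde K=\tilde U_2\tilde U_1^{-1}$, or $\tilde K=0$ if $\tilde U_1$ is singular. The matrix $(-K,\ I_n)$ annihilates $U$, so

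$$
\|\tilde U_2-K\tilde U_1\|_F^2\le(1+\|K\|^2)\,\ell(\tilde F).
$$

Suppose that $\ell(\tilde F)\le R_\theta a$ and $\|\Theta\|^2\le2/\kappa$. Then $\|\tilde U_2\|=o(1)$, so $\|\tilde U_1^{-1}\|=1+o(1)$. Thus $\|\tilde K-K\|_F^2\le(1+o(1))\ell(\tilde F)$.

For $\kappa$ small enough, (B.5) shows that the event $\{\ell(\tilde F)<(R_\theta-\eta)a\}$ has Bayes probability tending to zero, uniformly in $\tilde F$. Together with Step 2, this proves the claim. ∎

## Appendix C. Proofs of the propositions

**Proof of Proposition 3.3.** By (A.3), (A.4) and Lemma A.2,

$$
\ell(\check F)=\sum_{l=1}^rq(\psi_l,\psi_l)+o_p(a),\qquad \psi_l(b)=(\Sigma_B^{-1}b)_l .
$$

The upper bound follows from (A.2).

For equality, choose $U'\in\mathbb R^{T\times r}$ with orthonormal columns orthogonal to $U$. Let the $e_i$ be i.i.d. $N(0,\Sigma)$ with

$$
\Sigma=(\sigma^2-2r\gamma/T)I_T+\gamma(U+U')(U+U')^\top .
$$

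Then $\operatorname{Tr}\Sigma=T\sigma^2$ and $A_i=\gamma U'$. The assumptions hold, and (A.2) is asymptotically an equality for linear $\psi$.

Since $\rho$ has compact support, any smooth function may be used in (3.1). The choice $h(b)=\Sigma_B^{-1}b$ is feasible and has value $R_\theta^{\rm PCA}$. Suppose it is optimal and $\theta>0$. Perturbing each coordinate shows that $\int\nabla\phi\,d\rho=0$ whenever $\int b\phi\,d\rho=0$. Subtracting the linear projection of an arbitrary smooth $\phi$ gives

$$
\int b\,\phi\,d\rho=\Sigma_B\int\nabla\phi\,d\rho .
$$

With $\phi(b)=e^{iu^\top b}$, the characteristic function satisfies $\nabla\hat\rho(u)=-\Sigma_Bu\,\hat\rho(u)$. Hence $\rho=N(0,\Sigma_B)$, contradicting compact support. ∎

**Proof of Proposition 3.4.** For feasible $h$,

$$
\int|h|^2d\rho=\operatorname{Tr}\Sigma_B^{-1}+\int|h-\Sigma_B^{-1}b|^2d\rho .
$$

This proves the inequality in (a), and equality for $\theta=0$.

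For (b), take $h$ equal to $\Sigma_G^{-1}m_k$ on a neighbourhood of the support of $\rho_k$. It is feasible, its gradient vanishes on the support of $\rho$, and $\int|h|^2d\rho=\operatorname{Tr}\Sigma_G^{-1}$. For finitely supported $\rho$, taking the $\rho_k$ to be point masses gives $\Sigma_G=\Sigma_B$, which completes (a).

For (c), let $c$ be a unit vector in the kernel of $\Sigma_G$, so that $c^\top m_k=0$ for all $k$. For feasible $h$,

$$
1=\sum_k\pi_k\operatorname{Cov}_{\rho_k}(c^\top b,\ c^\top h)\le\Big(C_P\|\Sigma_B\|\int|\nabla(c^\top h)|^2d\rho\Big)^{1/2}.
$$

Square this and sum over an orthonormal basis of the kernel. ∎

**Proof of Proposition 3.5.** Let $\bar x=X\mathbf 1/N$ and $S_0=XX^\top/(NT)$. With equal weights, $XD^{-1}X^\top$ is a positive multiple of $S_0+\lambda\bar x\bar x^\top/T$.

Fix $\lambda$, write $\ell=\ell(\hat F_\lambda^{\rm eq})$, and let $\hat\Pi$ project onto the complement of the estimated space. Since $r\ge2$, that space contains a unit vector $\hat u$ orthogonal to $\bar x$. The space is invariant under $S_0+\lambda\bar x\bar x^\top/T$, so $\hat\Pi S_0\hat u=0$.

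Put $c=U^\top\hat u$. Then $|c|^2\ge1-\ell$, and both $|\Pi\hat u|$ and $\|\Pi-\hat\Pi\|$ are at most $\sqrt\ell$. Hence

$$
|\Pi S_0Uc|\le|(\Pi-\hat\Pi)S_0\hat u|+|\Pi S_0\Pi\hat u|\le2\|S_0\|\sqrt\ell .
$$

The second-moment bounds for $Z_1$ and $Z_3$ in Section A.2 do not require $T\to\infty$. They give

$$
\Pi S_0U=\Pi\Sigma U/T+O_p(N^{-1/2})=\Pi\Sigma U/T+o_p(1/T).
$$

The standard bound on the norm of a Gaussian matrix gives $\|S_0\|\le C$ with probability tending to one. Therefore either $\ell\ge1/2$ or $\sqrt\ell\ge1/(CT)$. The event on which this holds does not depend on $\lambda$. ∎
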